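# On Loss Functions for Which Bayes Procedures Are Consistent

Claude

*Autonomous unpublished manuscript*

## Summary

Schwartz carried Doob's consistency theorem over to Bayes procedures whose loss functions satisfy an equicontinuity condition. We determine how far that condition can be relaxed. The losses are bounded, countably many decisions approach the least loss at every state, and the models are dominated and identify the state.

To a loss and an a priori distribution we attach a *regular set* of states. Bayes procedures are strongly consistent almost everywhere on this set. Conversely, the loss can be altered on a set of arbitrarily small probability so that, in a suitable independent, identically distributed model, they are not even weakly consistent at almost any unaltered irregular state. For losses with finitely many values regularity is expressed by a star number; an example shows that this fails in general. A second condition, which involves no alteration of the loss, is necessary and sufficient when dependent observations and summable excess risks are admitted.

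## 1. Introduction

This paper asks which loss functions make Bayes procedures consistent once the a posteriori distributions are.

In 1949 Doob [6] proved that in an identifiable model the a posteriori distributions concentrate at the true state, for almost every state (see also [10]). In 1965 Schwartz [12, lemma 4.1] deduced that the loss of a Bayes procedure tends almost surely to its least possible value, provided the loss is, in a certain sense, continuous in the state uniformly in the decision. She closed by suggesting that more losses could be admitted. Her condition excludes, for example, interval estimation with a fixed penalty for a miss and a continuous a priori distribution.

The average risk causes no difficulty. The difficulty is that a procedure which at each stage sacrifices a small set of states may sacrifice every state infinitely often.

Andô and Amemiya [2] obtained almost sure convergence for power losses. More recently Brand and Hendrey [4] treated discrete parameters, and Requadt, Li and Munk [11] treated losses which are convex or have a well separated minimum. Van Handel [8] studied the pathwise optimality of time averages of general losses. We know of no earlier condition on a general bounded loss which is necessary as well as sufficient for Schwartz's conclusion.

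Section 3 proves a maximal inequality which gives consistency on the regular set. Section 4 recovers Schwartz's lemma and covers many discontinuous losses. Section 5 contains two examples. In the first, every Bayes procedure for a coin with uniform a priori distribution is inconsistent at every state. The second shows that the simple criterion of section 4 does not extend to arbitrary losses.

The main results are in section 6. Like Schwartz's condition, regularity is local: on a given set of states it depends only on the loss there. Theorem 6.1 shows that no weaker local condition suffices. Theorem 6.2 gives the exact condition for an individual loss, for a somewhat larger class of procedures.

Several ideas are borrowed. Proving maximal inequalities by pathwise betting goes back to Ville [13]; see also [1]. Our retention rules are a form of online selection with cancellation [3]. The star number is adapted from Hanneke and Yang [9]. A duality between sequences of decisions which some information makes optimal and rules for deviating from them is used by de Oliveira and Lamba [5].

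## 2. Basic assumptions and definitions

The set $\Theta$ of states is a standard Borel space with a priori distribution $\lambda$. We regard it as a Borel subset of $\{0,1\}^{\mathbb N}$ and speak of the digits of a state. The set $\Delta$ of decisions is a measurable space whose points are measurable. The loss $w:\Delta\times\Theta\to[0,1]$ is jointly measurable. Every loss is assumed to satisfy

**A1** *There is a countable $\Delta_0\subset\Delta$ with $\inf_{t\in\Delta_0}w(t,\theta)=\inf_{t\in\Delta}w(t,\theta)$ for all $\theta$.*

The *regret* is $r(t,\theta)=w(t,\theta)-\inf_s w(s,\theta)$.

A *model* consists of probabilities $P_\theta$, measurable in $\theta$, on a σ-field $\mathfrak A$ generated by an increasing sequence $\mathfrak A_n$. Write $P$ for the joint distribution of state and observations, and $E$ for its expectation. Every model is assumed to satisfy

**A2** *Some $\mathfrak A$-measurable function equals $\theta$ a.s. $(P)$.*

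**A3** *For each $n$, the joint distribution of $\theta$ and the observations in $\mathfrak A_n$ is absolutely continuous with respect to the product of its marginals.*

By Doob's theorem [12, theorem 3.1], A2 holds for independent, identically distributed observations in a standard Borel space when distinct states have distinct distributions. A3 holds when the $P_\theta$ have jointly measurable densities on each $\mathfrak A_n$.

A *procedure* $T_n$ is an $\mathfrak A_n$-measurable map into $\Delta$. Let $R_n$ be the infimum of $E\,r(T,\theta)$ over such maps. The *excess risk* of $T_n$ is $e_n=E\,r(T_n,\theta)-R_n$.

**Definition 1.** *The sequence $\{T_n\}$ is Bayes if every $e_n=0$, and almost Bayes if $\sum e_n<\infty$. It is strongly (weakly) consistent at $\theta$ if $r(T_n,\theta)\to0$ with $P_\theta$ probability one (in $P_\theta$ probability).*

Little is lost by assuming A1. By A3 and Fubini's theorem, $w(T_n,\theta)$ is a.s. at least the essential infimum of the functions $w(t,\cdot)$, which is the infimum of countably many of them. So if any sequence is weakly consistent a.e., A1 holds after a null set is discarded. The converse is also true.

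**Lemma 2.1:** *Some sequence of procedures is strongly consistent a.e. $(\lambda)$. In particular $R_n\to0$.*

*Proof.* Let $\tau_k(\theta)$ be the first element of $\Delta_0$ with regret less than $1/k$. Let $S_{k,n}$ be a most probable value of $\tau_k(\theta)$ given $\mathfrak A_n$. By A2 and martingale convergence there are $n_1<n_2<\cdots$ such that, with probability at least $1-2^{-k}$, $S_{k,n}=\tau_k(\theta)$ for all $n\ge n_k$. Use $S_{k,n}$ for $n_k\le n<n_{k+1}$ and apply the Borel–Cantelli lemma. ∎

A *stream* is a finite nonempty sequence $u=(t_1,\dots,t_n)$ of decisions. Put
$$F(u,\varepsilon)=\{\theta:\max_i r(t_i,\theta)>\varepsilon\}.$$
A *retention rule* assigns to each stream $u$ a probability vector $(p_1^u,\dots,p_n^u)$, in such a way that none of these $n$ weights increases when $u$ is prolonged. One may think of a player who sees the decisions in turn and holds one at a time. He may exchange it at random for the newest, but cannot recall one he has let go.

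**Definition 2.** *A Borel set $B$ is $\varepsilon$-controlled, with constant $K<\infty$, if there is a retention rule such that for every stream $u$*
$$K\sum_i p_i^u\,r(t_i,\theta)\ge1\quad\text{for almost all }\theta\in B\cap F(u,\varepsilon).\tag{1}$$

Thus the player, who does not know $\theta$, must hold an appreciably bad decision whenever a bad one has been shown.

Subsets of controlled sets are controlled. So is a single point: retain the decision with the largest regret there.

**Definition 3.** *Let $\Theta(\varepsilon)$ have the largest measure among countable unions of $\varepsilon$-controlled sets. The regular set is $\Theta_0=\bigcap_{j\ge1}\Theta(1/j)$.*

Outside $\Theta(\varepsilon)$ no set of positive measure is $\varepsilon$-controlled, and so $\lambda$ has no atoms there. Up to a null set, $\Theta_0\cap B$ depends on $w$ only through its restriction to $\Delta\times B$.

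## 3. A maximal inequality for Bayes procedures

**Lemma 3.1:** *Let $T_n$ be a procedure.*

(i) *If $S_1,\dots,S_k$ are $\mathfrak A_n$-measurable procedures and $h_i\ge0$ are $\mathfrak A_n$-measurable with $\sum h_i\le1$, then*
$$E\sum_i h_i\,[r(T_n,\theta)-r(S_i,\theta)]\le e_n.$$

(ii) *There are $\mathfrak A_n$-measurable procedures $T_n^k$, each with finitely many values, such that $E|r(T_n^k,\theta)-r(T_n,\theta)|\to0$ as $k\to\infty$.*

*Proof.* (i) Let $S$ be whichever of $T_n,S_1,\dots,S_k$ has the least expected regret given $\mathfrak A_n$. The left side is at most $E[r(T_n,\theta)-r(S,\theta)]\le e_n$.

(ii) Choose decisions $d_1,d_2,\dots$ whose regret functions are $L^1(\lambda)$-dense among all regret functions. Let $T_n^k$ be the nearest of $d_1,\dots,d_k$ to $T_n$ in this distance. The regrets converge in measure under the product of the marginals, hence under $P$ by A3, and they are bounded. ∎

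The results of this section use A3 only through (ii). It can therefore be dropped when $\Delta$ is countable.

**Theorem 3.1:** *If $B$ is $\varepsilon$-controlled with constant $K$, then for every sequence of procedures and every $m$,*
$$P\Big\{\theta\in B,\ \sup_{n\ge m}r(T_n,\theta)>\varepsilon\Big\}\le K\Big(R_m+\sum_{n\ge m}e_n\Big).\tag{2}$$

*Proof.* It suffices to treat $m\le n\le N$. We may also suppose that these $T_n$ have finitely many values. Indeed, under the approximation of lemma 3.1 (ii) the excess risks converge, and the probability in question is at most the limit inferior of its approximants.

Apply the retention rule to $(T_m,\dots,T_n)$. Call the weights $p_m^n,\dots,p_n^n$, and put $V_n=\sum_i p_i^n\,r(T_i,\theta)$. Then $EV_m=R_m+e_m$, and
$$V_n-V_{n-1}=\sum_{i=m}^{n-1}(p_i^{n-1}-p_i^n)\,[r(T_n,\theta)-r(T_i,\theta)].$$
The coefficients are nonnegative and $\mathfrak A_n$-measurable, with sum at most one. Lemma 3.1 (i) gives $EV_N\le R_m+\sum_{n=m}^Ne_n$. Only finitely many streams occur, so by (1) we have $KV_N\ge1$ a.s. on the event in question. ∎

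**Theorem 3.2:** *In every model, every almost Bayes sequence is strongly consistent at almost every $\theta\in\Theta_0$.*

*Proof.* By lemma 2.1 the right side of (2) tends to zero. Hence $\limsup r(T_n,\theta)\le1/j$ a.s. on $\{\theta\in\Theta(1/j)\}$, for every $j$. ∎

## 4. Extension of Schwartz's lemma to a class of discontinuous losses

Condition (iii) of [12, lemma 4.1] requires in particular that each set
$$B(\theta,\delta)=\{\theta':|w(t,\theta')-w(t,\theta)|<\delta\text{ for all }t\},\qquad\delta>0,$$
be measurable and have positive measure.

Under this condition $\Theta$ is separable for the pseudometric $\sup_t|w(t,\theta)-w(t,\theta')|$, since a family of disjoint sets of positive measure is countable. This gives A1. If $\{\theta_i\}$ is dense, the sets $B(\theta_i,\varepsilon/8)$ cover $\Theta$. On the $i$th set, $r(t,\cdot)$ is within $\varepsilon/4$ of $r(t,\theta_i)$. Retaining the decision with the largest regret at $\theta_i$ therefore gives (1) with $K=2/\varepsilon$, and almost every state is regular.

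In this case lemma 3.1 (ii) holds without A3: classify the decisions by their rounded regrets at finitely many $\theta_i$. Thus theorem 3.2 contains Schwartz's lemma.

Continuity, however, is not needed. Say that $t_1,\dots,t_s$ form an *$\varepsilon$-star in $B$* if for every $i$
$$\lambda\{\theta\in B: r(t_i,\theta)>\varepsilon,\ \ r(t_j,\theta)\le\varepsilon\text{ for all }j\ne i\}>0.$$
The *star number* $s(B,\varepsilon)$ is the supremum of the sizes of such stars.

**Theorem 4.1:** (i) *Suppose $s=s(B,\varepsilon)$ is finite, and every value of $r$ exceeding $\varepsilon$ is at least $\gamma>0$. (One may always take $\gamma=\varepsilon$.) Then $B$ is $\varepsilon$-controlled with constant $s/\gamma$.*

(ii) *If $r$ has no values in $(0,\varepsilon]$ and $B$ is $\varepsilon$-controlled with constant $K$, then $s(B,\varepsilon)\le K$.*

*Proof.* (i) If $s=0$, condition (1) is vacuous. Otherwise keep a list of at most $s$ entries of the stream whose sets $\{r(t,\cdot)>\varepsilon\}$ cover almost all of $B\cap F(u,\varepsilon)$. Add each new entry to the list. If there are then $s+1$ entries, they do not form a star, so one is redundant and can be removed. Give weight $1/s$ to each listed entry, and any remaining weight to the newest entry. This is a retention rule and satisfies (1).

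(ii) If $u$ is a star, (1) forces $Kp_i^u\ge1$ for every $i$. ∎

For a regret with values 0 and 1, the constant in (2) is thus the star number. This is attained. Take $s$ equally likely states, let decision $i$ be wrong only at state $i$, and let the first $s$ observations be uninformative. Then $R_1=1/s$, and the Bayes procedures $T_i=i$, $i\le s$, are certain to err once.

**Corollary 1:** *Suppose $w$ has finitely many values, and let $\varepsilon>0$ be less than every positive value of $r$. Almost every point of $B$ is regular if and only if $B$ is, up to a null set, a countable union of sets $B_i$ with $s(B_i,\varepsilon)<\infty$.*

This follows at once, since the stars are the same for all such $\varepsilon$.

**Corollary 2:** *Suppose $\Theta$ is an interval of the line, and all sets $\{\theta:r(t,\theta)\le\varepsilon\}$ are intervals. Then almost every state is regular, and Bayes procedures satisfy*
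$$P\Big\{\sup_{n\ge m}r(T_n,\theta)>\varepsilon\Big\}\le 2R_m/\varepsilon.$$

*Proof.* A star of size three would give three states and a decision whose regret exceeds $\varepsilon$ only at the middle one. ∎

For example, let the decisions be compact intervals $I$, with $2w(I,\theta)=1\{\theta\notin I\}+\min(1,|I|)$. Then Bayes intervals contain $\theta$ simultaneously for all $n\ge m$ with $P$ probability at least $1-4R_m$.

## 5. Examples

**Example 1.** Some condition on the loss is needed even in the simplest model. Let the observations be tosses of a coin with probability $\theta$ of heads, and let $\lambda$ be uniform. After $n$ tosses the a posteriori density is a polynomial of degree $n$. It is bounded by $n+1$, and its variance is at most $1/(4n)$. Put
$$m_j=10^j,\qquad a_1=1,\qquad N_j=m_j(a_j+1),\qquad a_{j+1}=16(N_j+1)^2.$$

Let $\Phi_j$ be the finite set of a posteriori densities possible after at most $N_j$ tosses. By Lyapunov's convexity theorem, $[0,1]$ can be partitioned into sets $A_{j,i}$, indexed by the residues $i$ modulo $m_j$, each having probability $1/m_j$ under every $f\in\Phi_j$. Let $s_j(f,\theta)$ be an increasing affine function of the quadratic score $\int f^2-2f(\theta)$, scaled to have values in $[1,2]$ on $\Phi_j\times[0,1]$.

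A decision is a triple $t=(j,q,f)$ with $j\ge1$, $q\in[0,1]$ and $f\in\Phi_j$. Its loss is given by
$$3w(t,\theta)=\min\{1,a_j(\theta-q)^2\}+1\{\theta\in A_{j,\deg f}\}+s_j(f,\theta)/m_j.\tag{3}$$
The infimum is zero and is approached with rational $q$. So A1 holds, and by lemma 2.1 some sequence is strongly consistent a.e.

The a posteriori expectation of (3) is at least $1-2(n+1)a_j^{-1/2}$, which tends to one with $j$. For $j=1$ it can be made at most $\frac14+\frac1{10}+\frac2{10}$. For each $j$ its minimum is attained. Hence Bayes procedures exist.

Now let $m_ja_j<n\le N_j$. With first coordinate $j$, the expectation can be made less than $4/m_j$. With a smaller first coordinate it is at least $10/m_j$, and with a larger one at least $1/2$. A Bayes procedure therefore uses $j$.

The middle term of (3) then has the same expectation for all $f$. The last term is minimized only by the true a posteriori density, so $\deg f=n$. These $m_j$ values of $n$ run through all residues. Consequently, for every $\theta$ and every $j$ there is such an $n$ at which every Bayes procedure has regret at least $1/3$, whatever the sample.

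**Example 2.** Corollary 1 suggests that in general the obstacle should be large approximate stars, with $r(t_i,\theta_i)>\varepsilon$ and all $r(t_i,\theta_j)$, $j\ne i$, near zero. The following loss has no such stars, and yet its regular set is null.

For $h=2,3,\dots$ take an ordered rooted tree with all leaves at depth $h$. A vertex at depth $l<h$ has $h^2$ times as many children as there are vertices at depth $l$. If $k(v)$ denotes the number of children of $v$, then $\sum_v1/k(v)=1/h$, the sum being over the internal vertices of this tree.

A state $\theta$ marks one downward edge at each internal vertex of each tree. Under $\lambda$ the marks are independent and uniform. Let $d(x,\theta)$ be the number of unmarked edges on the path from the root to the leaf $x$.

Order the leaves tree by tree, and from left to right within a tree. An internal vertex is *closed before $x$* if all leaves below it precede $x$. A decision $t$ consists of a leaf $x$ and a choice of marks at the vertices closed before $x$. Put
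$$w(t,\theta)=\frac1{1+d(x,\theta)}\ \text{ if $\theta$ agrees with the marks of $t$},\qquad w(t,\theta)=1\ \text{ otherwise}.$$
Then $\Delta$ is countable and $r=w$.

*For $0<\varepsilon<1$ there are no three decisions and three states with $r(t_i,\theta_i)>\varepsilon$ and $r(t_i,\theta_j)\le\varepsilon/2$ for all $j\ne i$.*

Suppose there were, with leaves $x_1\le x_2\le x_3$. Then $\theta_j$ agrees with $t_i$ for $j\ne i$. In particular $\theta_1$ and $\theta_2$ have the same marks at the vertices closed before $x_3$. Hence both agree with $t_1$ and with $t_2$. The path to $x_1$ consists of edges shared with the path to $x_2$, at most one further edge, and edges leaving vertices closed before $x_2$. Therefore
$$1+d(x_1,\theta_2)\le 2+d(x_2,\theta_2)+d(x_1,\theta_1)<2/\varepsilon,$$
which contradicts $r(t_1,\theta_2)\le\varepsilon/2$.

*For $0<\varepsilon<1$, every $\varepsilon$-controlled set $B$ is null.*

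Draw $\theta$ from $\lambda$. Show the retention rule the leaves of the $h$th tree in order, each with the marks that agree with $\theta$. One of these decisions has regret one. By (1), $\lambda(B)\le K\,EV$, where $V$ is the final weighted regret.

The final weight of the leaves below the marked edge at $v$ is at most their weight just after the last leaf below $v$ was shown. Up to that moment the stream does not involve the mark at $v$. So the expectation of this weight is at most $1/k(v)$. A leaf lying below no marked edge has regret $1/(1+h)$. Thus $EV\le 1/h+1/(1+h)$, and letting $h\to\infty$ gives $\lambda(B)=0$.

The next section shows that it is regularity, and not the absence of stars, which decides the matter.

## 6. Necessary and sufficient conditions for consistency

We first construct finite experiments in which a small amount of extraneous loss steers a Bayes procedure through a bad decision.

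Let $D\subset\Delta$ be finite, and let $U$ be the set of streams from $D$ of length at most $N$. Write $t(u)$ for the last entry of $u$, and $v\ge u$ if $v$ begins with $u$. Let $D^*=D\cup\{*\}$. We read a vector $c\in\{0,1\}^{D^*}$ as a function on $\Delta$ which equals $c_*$ off $D$.

An *$(\varepsilon,\eta)$-scheme in $B$* consists of such a set $U$ together with the following:

(a) disjoint Borel sets $B_u\subset B\cap F(u,\varepsilon)$, $u\in U$, whose union, called the *base*, has measure $b>0$;

(b) weights $z_{u,c}\ge0$, for $u\in U$ and $c\in\{0,1\}^{D^*}$, with sum at most $\eta b$;

(c) a *margin* $\gamma>0$ such that the functions
$$\Lambda_u(t)=\sum_{v\ge u}\Big[\int_{B_v}r(t,\theta)\,\lambda(d\theta)+\sum_c z_{v,c}\,c(t)\Big]$$
satisfy $\Lambda_u(t)\ge\Lambda_u(t(u))+\gamma$ for all $u\in U$ and all $t\in\Delta$ other than $t(u)$.

We allow $\varepsilon=-1$, in which case $F(u,\varepsilon)=\Theta$.

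**Lemma 6.1:** *Let $\lambda(B)>0$ and $\eta>0$. Then $B$ contains a $(-1,\eta)$-scheme. If $\varepsilon>0$, and $B$ has no atoms and is not $\varepsilon$-controlled, then $B$ contains an $(\varepsilon,\eta)$-scheme.*

*Proof.* By A1 some $t_0$ has regret at most $\eta/2$ on a subset of $B$ of measure $b>0$. Take this subset as base, with $D=\{t_0\}$ and $N=1$. Put weight $\eta b$ on the $c$ which vanishes only at $t_0$. This proves the first assertion.

For the second let $K=2/\eta$. The retention rules form a compact subset of a product of simplices, and (1) is a closed condition for each stream. Hence there is a finite $U$ as above such that no rule satisfies (1) for all $u\in U$. The same is true of rules defined only on $U$, since these extend to other streams by giving all weight to the last entry.

Regard $r(\cdot,\theta)$ as a vector in $[0,1]^{D^*}$ with $*$-coordinate zero. Let $S_v$ be the support of its distribution under $\lambda$ restricted to $B\cap F(v,\varepsilon)$. These sets are compact. They are not all empty, since (1) would then be vacuous.

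For $v\in U$ and $x\in[0,1]^{D^*}$, define $g(v,x)\in\mathbb R^{U\times D^*}$ by
$$g(v,x)_{u,t}=1\{v\ge u\}\,(x_{t(u)}-x_t).$$
Consider the compact convex set
$$\Gamma=\operatorname{conv}\{g(v,x):v\in U,\ x\in S_v\}+K^{-1}\operatorname{conv}\{g(v,c):v\in U,\ c\in\{0,1\}^{D^*}\}.$$

We claim that $\Gamma$ contains a point with no positive coordinate. If not, strict separation from the negative orthant gives $\kappa\ge0$ with $\langle\kappa,y\rangle>0$ for all $y\in\Gamma$. With $\mathbf e_t$ denoting the unit vectors of $\mathbb R^{D^*}$, put
$$a^v=\sum_{u\le v}\ \sum_{t\in D^*}\kappa_{u,t}\,(\mathbf e_{t(u)}-\mathbf e_t),$$
so that $\langle\kappa,g(v,x)\rangle=\langle a^v,x\rangle$.

Let $a^v_+$ be the positive part of $a^v$, and let $M=\max_v\|a^v_+\|_1$. The coordinates of each $a^v$ sum to zero, so $\min_{v,c}\langle a^v,c\rangle=-M$. It follows that
$$\langle a^v_+,x\rangle\ge\langle a^v,x\rangle>M/K\qquad(v\in U,\ x\in S_v).\tag{4}$$
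In particular $M>0$.

A coordinate of $a^v$ can be positive only if its decision occurs in $v$, and it can increase only when that decision is appended. Give the last occurrence in $v$ of each decision $t$ the weight $(a^v_+)_t/M$, and give any remaining weight to the last entry of $v$. This is a retention rule on $U$. By (4) it satisfies (1), contrary to the choice of $U$. The claim is proved.

There are therefore finitely many pairs $(v_j,x^j)$ with $x^j\in S_{v_j}$, numbers $\beta_j>0$ with sum one, and weights $z_{v,c}\ge0$ with sum $1/K$, such that for each $u$ the expression
$$\sum_{j:\,v_j\ge u}\beta_jx^j_t+\sum_{v\ge u}\sum_cz_{v,c}\,c_t\tag{5}$$
is minimized over $t\in D^*$ by $t(u)$.

To make the minimum strict, choose $d_u>0$ with $d_u>\sum_{v>u}d_v$ and $\sum_u d_u\le1/K$. Add $d_u$ to $z_{u,c}$ for the $c$ which vanishes only at $t(u)$. Then $t(u)$ minimizes (5) with a margin $3\gamma_0>0$, for every $u$.

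Since $x^j\in S_{v_j}$, the states in $B\cap F(v_j,\varepsilon)$ whose regret vector is within $\gamma_0$ of $x^j$ in every coordinate form a set of positive measure. As $B$ has no atoms, for small $b$ these sets contain disjoint subsets of measures $b\beta_j$. Let $B_v$ be the union of the subsets with $v_j=v$, and multiply all weights by $b$. Their sum is then at most $2b/K=\eta b$.

For $t\in D$, $\Lambda_u(t)/b$ is within $\gamma_0$ of (5). For $t\notin D$ it is at least the value of (5) at $*$, because $r\ge0$. So (c) holds with $\gamma=b\gamma_0$. ∎

**Theorem 6.1:** *Let $Y$ be any Borel set of positive measure without atoms. There are a loss $w'$, equal to $w$ off $\Delta\times Y$, and an identifiable model of independent, identically distributed observations in a countable space, with the following property. Bayes procedures for $(\lambda,w')$ exist, and for almost every $\theta\notin\Theta_0\cup Y$ there is an $\varepsilon>0$ such that every Bayes sequence satisfies*
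$$\limsup_{n\to\infty}P_\theta\{r(T_n,\theta)>\varepsilon\}=1.$$

*Proof.* We may suppose that $\Delta$ has at least two elements. Partition $\Theta\setminus Y$ into the set $\Theta_0\setminus Y$, to which we attach $\varepsilon=-1$, and the sets on which $j$ is the least index with $\theta\notin\Theta(1/j)$, to which we attach $\varepsilon=1/j$. These are the sets of stage 1. Give each the parameter $\eta=\lambda(Y)/2$.

Given a set of stage $k$ with parameters $\varepsilon$ and $\eta$, split it according to the first $k$ digits. By lemma 6.1 and exhaustion, each part is, up to a null set, a countable disjoint union of bases of $(\varepsilon,\eta)$-schemes. If such a scheme has margin $\gamma$, its sets $B_u$ become sets of stage $k+1$, with the same $\varepsilon$ and with parameter $\min(\eta/2,\gamma/4)$.

The parameter is at least halved at each stage, and the bases of any one stage are disjoint. So the weights of all the schemes sum to at most $\lambda(Y)$. Likewise, the weights of all schemes descended from a scheme of margin $\gamma$ sum to at most $\gamma/2$.

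For each scheme $\sigma$ and each of its weights $z_{u,c}$, choose a set $Y_{\sigma,u,c}\subset Y$ of that measure, all these sets being disjoint. Put $w'(t,\theta)=c(t)$ on $Y_{\sigma,u,c}$, put $w'=0$ on the rest of $Y$, and put $w'=w$ elsewhere. Only countably many functions $c$ occur, so $w'$ is measurable and satisfies A1.

For a scheme $\sigma$ and one of its streams $u$, define the *node* $J(\sigma,u)$ as the union, over $v\ge u$, of $B_v$, the sets $Y_{\sigma,v,c}$, and the $Y$-sets of all later schemes based inside $B_v$. The integral of $w'(t,\cdot)$ over this node is $\Lambda_u(t)$, plus a constant, plus a term between $0$ and $\gamma/2$. Hence the node has positive measure, and $t(u)$ is the unique minimizer of the integral.

The nodes form a forest. The roots are the nodes of one-term streams at stage 1. The children of $J(\sigma,u)$ are the nodes of the streams of $\sigma$ which prolong $u$ by one term, together with the nodes of one-term streams of the next-stage schemes in $B_u$. They are disjoint subsets of $J(\sigma,u)$. They cover it except for the sets $Y_{\sigma,u,c}$ and a null set, and we call these omitted sets *terminal*. The unused part of $Y$, and the null set of other states in no root, are also terminal.

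Let $\Pi_l$ be the countable partition formed by the nodes of depth $l$ and by the terminal sets outside them, the latter being split according to the first $l$ digits. These partitions increase with $l$. They also separate points. This is clear for points which reach a terminal set. Any other point lies in a base of every stage $k$, and that base fixes its first $k$ digits.

An observation consists of an integer $L$ and the cell of $\Pi_L$ containing $\theta$, where
$$P_\theta\{L\ge l\}=e^{1-l^2},\qquad l\ge1.$$
This model is identifiable. Let $L_n^*$ be the largest of the first $n$ integers observed. The a posteriori distribution is $\lambda$ conditioned on the observed cell of $\Pi_{L_n^*}$.

A cell of positive measure is either a node or a subset of $Y$ on which $w'$ is a single zero-one function of $t$. So Bayes procedures exist. Each of them must choose $t(u)$ when the cell is $J(\sigma,u)$.

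Almost every $\theta\notin\Theta_0\cup Y$ lies at each stage in some $B_v\subset F(v,\varepsilon)$, with a fixed $\varepsilon>0$. It then lies in all the nodes $J(\sigma,u)$ with $u\le v$, and $r(t(u),\theta)>\varepsilon$ for one of these. Thus for infinitely many $l$, the event $L_n^*=l$ forces $r(T_n,\theta)>\varepsilon$. Finally, for $n=\lceil e^{l^2+l}\rceil$,
$$P_\theta\{L_n^*\ne l\}\le\exp(-e^l)+2e^{-l}\to0.\qquad∎$$

**Corollary to theorem 6.1:** *Let $B$ be a Borel set whose complement contains a set of positive measure without atoms. The following are equivalent.*

(i) *Almost every point of $B$ is regular.*

(ii) *For every loss agreeing with $w$ on $\Delta\times B$, and in every model, all almost Bayes sequences are strongly consistent a.e. on $B$.*

(iii) *For every such loss, and in every identifiable independent, identically distributed model on a countable space, all Bayes sequences are weakly consistent a.e. on $B$.*

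*Proof.* Regularity is local, so theorem 3.2 shows that (i) implies (ii). Clearly (ii) implies (iii). Theorem 6.1, with $Y$ disjoint from $B$, shows that (iii) implies (i). ∎

A particular loss may still behave well for reasons which are not local. To describe these we let the player bet against the decisions shown to him.

Given a finite $D\subset\Delta$ and an integer $N$, a *$K$-hedge* assigns to each stream $u$ from $D$ of length at most $N$ a finitely supported measure $\kappa_u$ on $\Delta$ of mass at most $K$. We call $\kappa_u(t)$ the stake on $t$. The gain on $u=(t_1,\dots,t_N)$ is
$$G(u,\theta)=\sum_{n=1}^N\sum_t\kappa_{(t_1,\dots,t_n)}(t)\,[r(t_n,\theta)-r(t,\theta)].$$

**Condition H.** *For every $\varepsilon>0$ there are a finite Borel partition $\Pi$ of $\Theta$ and a constant $K$ with the following property. For all finite $D$ and all $N$ there are $K$-hedges with gains $G_B$, $B\in\Pi$, and a bounded Borel function $f$ with $\int f\,d\lambda\le\varepsilon$, such that*
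$$1\{\theta\in F(u,\varepsilon)\}-G_B(u,\theta)-K\,1\{\theta\notin B\}\le f(\theta)\tag{6}$$
*for all $B\in\Pi$, $u\in D^N$ and $\theta\in\Theta$.*

**Theorem 6.2:** *Condition H holds if and only if, in every model satisfying A2 and A3, every almost Bayes sequence is strongly consistent a.e. $(\lambda)$.*

*Proof.* Assume H and fix $\varepsilon$. By A2 there are $\mathfrak A_m$-measurable cells $B_m\in\Pi$ with $P\{\theta\notin B_m\}\to0$. For procedures with finitely many values, substitute $B_m$ and $(T_m,\dots,T_{m+N-1})$ in (6) and take expectations. Lemma 3.1 (i) gives
$$P\Big\{\max_{m\le n<m+N}r(T_n,\theta)>\varepsilon\Big\}\le K\sum_{n=m}^{m+N-1}e_n+K\,P\{\theta\notin B_m\}+\varepsilon.$$
By lemma 3.1 (ii) this holds for arbitrary procedures. Let $N\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. This proves consistency.

Now suppose H fails for some $\varepsilon$. Given any $\Pi$ and $K$, choose $D$ and $N$ for which it fails, and put $\Omega=\Pi\times D^N$. The Markov kernels $k$ from $\Theta$ to $\Omega$ form a weak\* compact convex subset of $L^\infty(\lambda)^\Omega$.

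For a family $\kappa$ of $K$-hedges, let $\Psi(k,\kappa)$ be the expectation of the left side of (6) when $\theta$ is drawn from $\lambda$ and $\omega=(B,u)$ from $k$. Its maximum over $k$ is the integral of the maximum over $\omega$, and so exceeds $\varepsilon$.

We use the minimax theorem in the following form [7]: if a function is affine in each of two variables ranging over convex sets, and continuous in the first, whose range is compact, then $\max\inf=\inf\max$. It gives a kernel $k$ with $\Psi(k,\kappa)\ge\varepsilon$ for all $\kappa$.

Let $e_n'$ be the excess risk of $t_n$ among procedures based on $(B,t_1,\dots,t_n)$. The supremum of the expected gain over $\kappa$ is $K\sum e_n'$. Therefore, under $k$,
$$\Pr\{\theta\in F(u,\varepsilon)\}\ge\varepsilon,\qquad \Pr\{\theta\notin B\}+\sum_{n=1}^Ne_n'\le1/K.\tag{7}$$

We join a sequence of these experiments. Start with $\Pi_1=\{\Theta\}$ and $\delta_0=1$. Given $\Pi_j$ and $\delta_{j-1}$, take $K=1/\delta_{j-1}$ and obtain $N_j$ and $k_j$ satisfying (7). Put $\delta_j=\delta_{j-1}/(2N_j)$. Choose a finite partition $\Pi_{j+1}$ which fixes the first $j$ digits, and which is so fine that the average $\bar k_j$ of $k_j$ over its cells satisfies
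$$\int\sum_\omega|k_j-\bar k_j|\,d\lambda\le\delta_j.$$

Write $\omega_j=(B_j,u_j)$, and define a distribution $P^i$ of $(\theta,\omega_1,\dots,\omega_i)$ as follows. Draw $\theta$ from $\lambda$ and $\omega_i$ from $k_i$. Then, for $j=i-1,\dots,1$, draw $\omega_j$ from the value of $\bar k_j$ on the cell $B_{j+1}$.

By (7) and the choice of $\Pi_{i+1}$, the distributions $P^{i+1}$ and $P^i$ differ by at most $2\delta_i$ on any event concerning $(\theta,\omega_1,\dots,\omega_i)$. The limits of their marginals are consistent and define a distribution $P$ of $(\theta,\omega_1,\omega_2,\dots)$. It differs from $P^j$ by at most $4\delta_j$ on events concerning $(\theta,\omega_1,\dots,\omega_j)$. Let $P_\theta$ be its conditional distribution given $\theta$.

Let the observations disclose the entries of $u_1,u_2,\dots$ one at a time, with $B_j$ accompanying the first entry of $u_j$. Let $T_n$ be the decision last disclosed. Each observation has finitely many values, so A3 holds. By the Borel–Cantelli lemma, a.s. $\theta\in B_j$ for all large $j$, so A2 holds.

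Under $P^j$ the earlier blocks are independent of $(\theta,u_j)$ given $B_j$. By (7), the excess risks in block $j$ then sum to at most $\delta_{j-1}$. Passing to $P$ changes each of them by at most $8\delta_j$, so their sum is at most $5\delta_{j-1}$. Hence $\{T_n\}$ is almost Bayes.

On the other hand, block $j$ contains a regret exceeding $\varepsilon$ with probability at least $\varepsilon-4\delta_j$. So with probability at least $\varepsilon$ this happens infinitely often. ∎

Condition H can be verified directly in some problems without regular states. Let $\lambda$ be uniform on $[0,1)$, let $\Delta$ consist of the finite unions $C$ of intervals $[a,b)$ with rational endpoints, and put
$$2w(C,\theta)=1\{\theta\notin C\}+\lambda(C).$$
Take for $\Pi$ a partition into such intervals, of length at most $\varepsilon$. For $B\in\Pi$, let $M_n$ be the part of $B$ which the stream misses for the first time at $C_n$. Stake 2 on $C_n\cup M_n$; this gains $1\{\theta\in M_n\}-\lambda(M_n)$. At the first $n$ with $\lambda(C_n)>2\varepsilon$, stake also $2/\varepsilon$ on $B$; this gains at least $1-1\{\theta\notin B\}/\varepsilon$. Then (6) holds with $f=\varepsilon$ and $K=2+2/\varepsilon$.

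Yet for $\varepsilon<1/2$ no set $B$ of positive measure is $\varepsilon$-controlled. Choose a short interval $I$ containing $s$ disjoint intervals $I_i$, each meeting $B$ in positive measure. On the stream $I\setminus I_1,\dots,I\setminus I_s$ some weight is at most $1/s$. So (1) requires $K(1/s+\lambda(I))\ge2$, which fails when $s$ is large and $I$ is short. The alteration of the loss in theorem 6.1 therefore cannot be omitted.

The counterexample in theorem 6.2 uses dependent observations and procedures which are only almost Bayes. We have not determined the exact condition for an unaltered loss when only Bayes procedures and independent, identically distributed observations are admitted.
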